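\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Choice Models and Permutation Invariance:\\
A Proof of the Representation Theorem by Remainders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many choice models treat products anonymously and ignore the order in which competitors are listed. \citet{sly} show that, with exogenous errors and a countable set of features, the demand for a product in such a model is a function of one sum, which has a term for the product and a term for each competitor. This paper gives a short proof with explicit scalar terms, valid for markets of every size and for products with identical features. Earlier encodings of this generality rest on unique factorization into primes, on linear independence of square roots, or on genericity arguments. The proof here replaces these with one computation of a remainder, using the sequence $2,3,7,43,\dots$, in which each term exceeds the product of its predecessors by one. A logit example shows that the digit encoding of the original proof cannot reach this generality.

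\bigskip
\noindent\textbf{Keywords:} Choice Models, Permutation Invariance, Sum Decomposition, Multisets, Sylvester's Sequence
\end{abstract}

\section{Introduction}

The demand for a product depends on the features of all its rivals, so a demand function gains arguments whenever a market gains products. The main theorem of \citet[Theorem~1]{sly} removes this dependence on market size. Writing $x_{jt}$ for the price and other features of product $j$ in market $t$, it expresses demand as
\[
\pi_{jt}=\rho\Big(\phi_1(x_{jt})+\sum_{k\neq j}\phi_2(x_{kt})\Big),
\]
with the same three functions in every market. The substance of the theorem is an encoding problem. One must choose $\phi_1$ and $\phi_2$ so that the sum reveals the features of the focal product, and how many competitors have each feature vector.

Two kinds of explicit encoding are standard. Digit encodings reserve one position of a numeral for each feature vector. They are elementary, but repeated features produce carries, so they need a bound on the number of repetitions. Prime encodings assign a prime to each feature vector and add logarithms. They allow any number of repetitions, but they pass the problem to the fundamental theorem of arithmetic, whose uniqueness statement is exactly the claim that the encoding is injective.

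This paper shows that primes are unnecessary. The textbook justification of the prime encoding has four steps: form a product plus one, extract a new prime from it, prove that a prime dividing a product divides a factor, and cancel common factors. We keep the first step and the last, and delete the two in between. If the numbers ``product plus one'' are themselves used as labels, then every label leaves remainder $1$ on division by every smaller label. Now take two equal products of labels and cancel what they share. The smallest surviving label would leave remainder $0$ on one side and remainder $1$ on the other, so no label survives. That is the entire encoding argument.

\section{Literature Review}

\subsection{Digit Encodings}

\citet{zaheer} represent functions of subsets of a countable universe by numbering the elements and giving the $n$th element the weight $4^{-n}$. Their plan, which is to make the sum injective and then define $\rho$ on its values, is also ours. \citet[Lemma~5 and Corollary~6]{xu} treat multisets of bounded size, with or without a distinguished element. \citet{sly} bring the base-$4$ encoding to choice models, using even positions for the focal product and odd positions for its competitors. We borrow their device of giving the two roles separate labels. Their encoding is injective when competitors have distinct features, but not in general (see \S\ref{ssec:choice}).

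\subsection{Encodings with Unbounded Multiplicities}

The closest earlier argument is that of \citet[Appendix~A.3]{wagstaff}, who note that the base-$4$ encoding fails for multisets and repair it with logarithms of primes. With separate primes for the two roles, their argument yields the full theorem, and it is the simplest earlier route that we know of in the literature. \citet[Theorem~3.3]{amir} show that, on a countable alphabet, a single neuron with a non-polynomial analytic activation gives injective sums for almost all parameter values. They bound the multiset size, but the bound can be removed by intersecting countably many sets of full measure. \citet{bravo} identify linear independence over $\mathbb{Q}$ as the relevant property and start from square roots of primes. Independent numbers can also be obtained, without naming them, from the uncountability of $\mathbb{R}$. Table~\ref{tbl:codes} compares the published encodings with ours.

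\begin{table}[h]
\centering
\small
\caption{Scalar Encodings of a Countable Universe}
\label{tbl:codes}
\begin{tabular}{llll}
\hline
Source & Encoding & Repetitions & Injectivity rests on\\
\hline
\citet{zaheer,sly} & powers of $4$ & bounded & digit expansions\\
\citet{xu} & powers of a large base & bounded & digit expansions\\
\citet{wagstaff} & logs of primes & any & unique factorization\\
\citet{amir} & generic neuron & any & finite witness theorem\\
\citet{bravo} & square roots of primes & any & independence over $\mathbb{Q}$\\
This paper & logs of $2,3,7,43,\dots$ & any & one remainder\\
\hline
\end{tabular}
\end{table}

Our labels are classical. Adding one to a product is Euclid's idea (\emph{Elements}, IX.20), the sequence is that of \citet{sylvester}, and its terms are well known to be pairwise coprime \citep[\S4.3]{gkp}. We claim no new fact about these numbers. The contribution is the observation that, used in place of the primes of \citet{wagstaff}, they let one prove the representation theorem with no outside result. A proof that quotes unique factorization is no longer on the page. The saving is that the quoted theorem, together with its proof, drops out.

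\section{Theory}

\subsection{Choice Models}
\label{ssec:choice}

We work in the setting of \citet{sly}. Market $t$ offers a finite set $\mathcal{S}_t\subset\{1,\dots,J_t\}$ of products. The non-price features and the price of product $j$ form a vector $x_{jt}=(X_{jt},p_{jt})$ in a countable set $\mathcal{X}$. Consumer $i$ has demographics $I_{it}$ and an unobserved error $\varepsilon_{ijt}$ for each product, and we write $u_{ijt}=(x_{jt},I_{it},\varepsilon_{ijt})$. Different products may have the same features, and the sizes $J_t$ need not be bounded.

\begin{definition}[Choice Function]
A choice function assigns to the tuples $(u_{ikt})_{k\in\mathcal{S}_t}$, measurably, a probability $\pi_{ijt}$ that consumer $i$ buys product $j$, for each $j\in\mathcal{S}_t$.
\end{definition}

\begin{assumption}[Exogeneity]\label{a:exo}
Given the features of all products, a consumer's errors are independent across products and have a fixed common law $\mathcal{G}$.
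\end{assumption}

\begin{assumption}[Identity Independence]\label{a:id}
One function $\pi$ gives $\pi_{ijt}=\pi\big(u_{ijt};(u_{ikt})_{k\in\mathcal{S}_t\setminus\{j\}}\big)$ for all $i$, $j$ and $t$.
\end{assumption}

\begin{assumption}[Permutation Invariance]\label{a:perm}
Reordering the tuples after the semicolon leaves the value of $\pi$ unchanged.
\end{assumption}

As in Equation~(1) of \citet{sly}, aggregate demand $\pi_{jt}$ is the average of $\pi_{ijt}$ over the errors and over demographics, which are drawn independently from a law $\mathcal{F}$ common to all markets. Call the list $(x_0;x_1,\dots,x_m)$ of the features of a product and of its $m\ge 0$ competitors the \emph{configuration} of that product. By Assumptions~\ref{a:exo} and~\ref{a:id}, a product with this configuration has demand
\begin{equation}\label{eq:g}
g(x_0;x_1,\dots,x_m)=\mathbb{E}\,\pi\big((x_0,I,\varepsilon_0);(x_k,I,\varepsilon_k)_{k=1}^m\big),
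\end{equation}
where $I\sim\mathcal{F}$ and $\varepsilon_0,\dots,\varepsilon_m\sim\mathcal{G}$ are independent. The next two statements are Lemma~1 and Theorem~1 of \citet{sly}. We prove both.

\begin{lemma}\label{lem:sym}
Under Assumptions~\ref{a:exo}--\ref{a:perm}, $g(x_0;x_1,\dots,x_m)$ is symmetric in $x_1,\dots,x_m$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:exo}--\ref{a:perm}, there are functions $\phi_1,\phi_2:\mathcal{X}\to\mathbb{R}$ and $\rho:\mathbb{R}\to\mathbb{R}$ such that, for every market $t$, every offer set $\mathcal{S}_t$ and every $j\in\mathcal{S}_t$,
\begin{equation}\label{eq:rep}
\pi_{jt}=\rho\Big(\phi_1(X_{jt},p_{jt})+\sum_{k\in\mathcal{S}_t\setminus\{j\}}\phi_2(X_{kt},p_{kt})\Big).
\end{equation}
The functions $\phi_1$ and $\phi_2$ can be chosen independently of the choice function.
\end{theorem}

\noindent Both proofs are in Appendix~\ref{app:proofs}. The converse is immediate, since the right side of \eqref{eq:rep} involves neither the names of the products nor the order of the competitors.

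To illustrate the encoding, take two feature vectors $a$ and $b$. Give $a$ the label $2$ as a focal product and $3$ as a competitor, and give $b$ the labels $7$ and $43$. The configuration $(b;a,a,b)$ then has the sum $\log(7\cdot3\cdot3\cdot43)=\log 2709$. One recovers the configuration from $2709$ by dividing by $2$ as often as possible, then by $3$, then by $7$, and then by $43$.

Repeated features are where the original encoding falls short. It takes $\phi_2(x)=4^{-c(x)}$, with distinct odd integers $c(x)$. If $c(a)=1$ and $c(b)=3$, then sixteen competitors of type $b$ contribute as much as one of type $a$. No change of base or of numbering repairs this for all market sizes, as the next result shows.

\begin{proposition}\label{prop:rational}
There is a multinomial logit model with two feature vectors for which no representation \eqref{eq:rep} with $\phi_2:\mathcal{X}\to\mathbb{Q}$ holds for offer sets of all sizes.
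\end{proposition}

\noindent The proof is in Appendix~\ref{app:proofs}. Every scalar encoding for Theorem~\ref{thm:main} must therefore leave the rationals at some point, as ours does by taking logarithms. The proposition is not used in proving the theorem.

\subsection{Endogenous Covariates}

\citet{sly} handle endogenous prices by treating a first-stage residual as one more feature, and the same step applies here. Let $\mu_{jt}=p_{jt}-\gamma_0(X_{jt},IV_{jt})$, where $\gamma_0$ is known and the instruments $IV_{jt}$ take countably many values. Suppose that $\varepsilon_{ijt}=CF(\mu_{jt})+\tilde\varepsilon_{ijt}$ for a fixed function $CF$.

\begin{corollary}
Suppose that Assumptions~\ref{a:id} and~\ref{a:perm} hold, and that Assumption~\ref{a:exo} holds for the errors $\tilde\varepsilon_{ijt}$ and the features $(X_{jt},p_{jt},\mu_{jt})$. Then demand, averaged over these errors and over independent demographics, has the form \eqref{eq:rep} in these features.
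\end{corollary}

Indeed, the enlarged feature set is countable, and substituting $CF(\mu)+\tilde\varepsilon$ for $\varepsilon$ in every tuple preserves Assumptions~\ref{a:id} and~\ref{a:perm}, so Theorem~\ref{thm:main} applies. We assume here that $\tilde\varepsilon$ is exogenous in the full sense of Assumption~\ref{a:exo}, which is more than the moment conditions stated for Theorem~2 of \citet{sly}.

\section{Conclusion}

The representation theorem for permutation-invariant choice models follows from two observations. Averaging over i.i.d.\ errors preserves symmetry, and a product of numbers that leave remainder $1$ again leaves remainder $1$. The resulting proof is explicit, and it treats repeated features and all market sizes at once.

Like the original theorem, the result concerns exact representation only. Our labels grow far faster than the primes and are not meant for computation. We also assert no continuity. For real-valued features, continuous representations can require a latent dimension that grows with the number of inputs \citep{wagstaff}.

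\appendix

\section{Proof of Main Results}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Permute $x_1,\dots,x_m$ in \eqref{eq:g}. Applying the same permutation to $\varepsilon_1,\dots,\varepsilon_m$ does not change the expectation, because it preserves the joint law of $(I,\varepsilon_0,\dots,\varepsilon_m)$. The two permutations together only reorder the competitors' tuples, which leaves $\pi$ unchanged by Assumption~\ref{a:perm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
List the countable set $\{1,2\}\times\mathcal{X}$, and give each pair $(r,x)$ in turn the label
\[
q_r(x)=1+(\text{the product of all earlier labels}).
\]
The labels $2,3,7,43,\dots$ increase strictly, and each is congruent to $1$ modulo every smaller one. Put $\phi_r=\log q_r$.

Suppose that the configurations $(x_0;x_1,\dots,x_m)$ and $(y_0;y_1,\dots,y_n)$ give the same sum in \eqref{eq:rep}, that is,
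\[
q_1(x_0)\,q_2(x_1)\cdots q_2(x_m)=q_1(y_0)\,q_2(y_1)\cdots q_2(y_n).
\]
Cancel equal labels until none occurs on both sides. If any label is left, let $q$ be the smallest. The side containing $q$ is $0$ modulo $q$. The other side is a possibly empty product of larger labels, so it is $1$ modulo $q$. This is impossible, since $q\ge2$.

Hence everything cancels. Distinct pairs have distinct labels, so $y_0=x_0$, and $y_1,\dots,y_n$ is a reordering of $x_1,\dots,x_m$. By Lemma~\ref{lem:sym}, the two configurations have the same demand. Define $\rho(s)$ to be the common demand of the configurations with sum $s$, and $0$ if there are none. Then \eqref{eq:rep} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rational}]
Let $\mathcal{X}=\{a,b\}$, with exponentiated mean utilities $1$ and $\sqrt2$, and include an outside option with mean utility $0$. A product of type $a$ facing $m$ competitors of type $a$ and $n$ of type $b$ has logit share
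\[
\frac{1}{2+m+n\sqrt2}.
\]
Since $\sqrt2$ is irrational, different pairs $(m,n)$ give different shares. If $\phi_2(a)$ and $\phi_2(b)$ are rational, there are integers $k$ and $l$, not both zero, with $k\phi_2(a)+l\phi_2(b)=0$. Put $N=|k|+|l|$. The pairs $(N,N)$ and $(N+k,N+l)$ give the same sum in \eqref{eq:rep} but different shares, so no $\rho$ exists.
\end{proof}

\end{document}
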